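# Smoothing with the Shortest Rectangle Window is Nearly Optimal: Sharp Constants for Metric and Unimodal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is gained by optimizing the window in weighted-loss smoothing. Among tapered windows with a flat top of $m$ samples, we compare the best window for a given signal with the fixed rectangle of length $m$. We show that for every metric loss, including that of the median filter, the fixed rectangle loses a factor less than $(1+\sqrt2)/2$. As $m$ grows, this constant is best possible in every metric space with at least two points. The bound follows from an exact worst-case comparison of any two window lengths. We also show that the exact factor for convex losses, and more generally for unimodal losses, is $3/2-1/(2m)$.

## I. Introduction

A sliding-window smoother replaces each sample by the value that best fits its neighbors. The loss function determines the type of smoother. Squared loss gives the moving average, and absolute loss gives the moving median. Other metrics give the geometric median of vectors, the circular median of angles and the mode of categorical labels. The Huber, biweight and quantile losses give further robust filters.

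The other design choice is the window that weights the neighbors. Gokcesu and Gokcesu [1] select it by minimizing the same weighted loss that defines the smoother. They prove that, for any loss, some rectangle is optimal among the symmetric tapered windows with a flat top, and they find it by trying every length. Their later papers treat an auto-regressive objective [2] and a squared residual objective [3]. Kravitz and Steinerberger [4] find extremal windows for a different criterion, the worst-case smoothness of a linear filter's output.

The optimality theorem of [1] does not say how much the search can gain. One could skip it and always use the shortest admissible rectangle. We determine the worst-case price of doing so, for a flat top of any odd length $m\ge3$. The setting of [1] is $m=3$.

| Losses | Worst-case factor | $m=3$ | $m\to\infty$ |
|---|---|---|---|
| Nonnegative | $2-1/m$ | $5/3$ | $2$ |
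| Unimodal, or convex | $3/2-1/(2m)$ | $4/3$ | $3/2$ |
| Metric | exact formula in Corollary 1 | $7/6$ | $(1+\sqrt2)/2=1.2071\ldots$ |
| Squared | at most $16/15$ | at most $16/15$ | $1.0495\ldots$ |

The first and last rows follow from standard arguments and are included for comparison. The middle rows are our main results, and to our knowledge they are new. The limit for metric losses does not depend on the metric. It is the same for the ordinary median, the geometric median in any dimension and the mode filter.

## II. Problem Description

Let $\boldsymbol y=\{y_n\}_{n=1}^N$ be a signal, extended cyclically to all integers. Let $f(y,x)\ge0$ be a finite loss. For a finitely supported probability vector $\boldsymbol w$, the objective of [1], divided by $N$, is
$$
G(\boldsymbol w)=\frac1N\sum_{n=1}^N\inf_x\sum_k w_kf(y_{n+k},x).
$$

**Definition 1.** For $m=2M+1\ge3$, the class $\mathcal W_m$ consists of the windows satisfying
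$$
w_k=w_{-k},\qquad w_0=\dots=w_M\ge w_{M+1}\ge\cdots.
$$
For odd $L$, the centered rectangle of length $L$ is denoted by $\boldsymbol u_L$.

The flat top excludes the window that does no smoothing, so $m$ sets the least amount of smoothing that is accepted.

**Definition 2.** For a loss or a class of losses, $\rho_m$ is the smallest constant such that
$$
G(\boldsymbol u_m)\le\rho_m\,G(\boldsymbol w)
$$
for all these losses, all signals and all $\boldsymbol w\in\mathcal W_m$.

We allow every $N$. Requiring $N$ to be odd and at least the window length, as in [1], gives the same constants. Indeed, repeating a signal does not change $G$, and appending one sample to a long repetition changes it by $O(1/N)$.

Intervals of indices are integer intervals, and $z_+=\max(z,0)$.

## III. Formulation as a Comparison of Two Lengths

For every integer $L\ge0$, define the cost
$$
C_L=\frac1N\sum_{n=1}^N\inf_x\sum_{k=1}^Lf(y_{n+k},x).
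$$
For odd $L$, we have $G(\boldsymbol u_L)=C_L/L$. The following reduction is the argument of [1].

**Proposition 1.** *The constant $\rho_m$ is the smallest $\rho$ for which $C_m/m\le\rho\,C_L/L$ holds for all losses under consideration, all signals and all odd $L\ge m$.*

*Proof.* Each such $\boldsymbol u_L$ belongs to $\mathcal W_m$. Conversely, every $\boldsymbol w\in\mathcal W_m$ is the convex combination
$$
\boldsymbol w=\sum_{i\ge M}(2i+1)(w_i-w_{i+1})\,\boldsymbol u_{2i+1}.
$$
The function $G$ is concave, being an infimum of linear functions. Hence $G(\boldsymbol w)\ge G(\boldsymbol u_L)$ for some odd $L\ge m$. ∎

We also use the superadditivity of segment costs, which is familiar from change-point detection [5].

**Lemma 1.** *For all $a,b\ge0$, we have $C_{a+b}\ge C_a+C_b$.*

*Proof.* Split each window into blocks of lengths $a$ and $b$, optimize the blocks separately, and average over $n$. ∎

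Write $L=qm+s$ with $q\ge1$ and $0\le s<m$. Lemma 1 gives $C_L\ge qC_m$, so
$$
\frac{C_m}{m}\le\Big(1+\frac{s}{qm}\Big)\frac{C_L}{L}.\tag{1}
$$

**Proposition 2.** *For the class of all nonnegative losses, $\rho_m=2-1/m$.*

*Proof.* The upper bound follows from (1). For equality, take samples and outputs in $\mathbb Z_m$ and let $y_n=n\bmod m$. Let $f(y,x)=1$ if $x=y+1$, and $f(y,x)=0$ otherwise. Then $C_m=C_{2m-1}=1$. ∎

Inequality (1) discards the cost of the remaining $s$ samples. For metric losses, we next find exactly how small that cost can be.

## IV. Solution in a Metric Space

In this section, samples and outputs lie in a metric space and $f=d$ is its metric. The length $m$ may have either parity.

Fix $s\ge2$ and an arbitrary cyclic output sequence $\{x_n\}$.

**Definition 3.** The error profile and the mean increment are
$$
e(a)=\frac1{2N}\sum_{n=1}^N\big[d(y_{n+a},x_n)+d(y_{n+s+1-a},x_n)\big],
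\qquad
\gamma(t)=\frac1N\sum_{n=1}^Nd(y_n,y_{n+t}),
$$
for all integers $a,t$. We set
$$
E=\sum_{a=1}^se(a),\qquad \Gamma_j=\sum_{t=1}^j\gamma(t).
$$

The infimum of $E$ over the output sequences is $C_s$. Thus any bound $C_m\le cE$ implies $C_m\le cC_s$.

**Proposition 3.** *The following properties hold.*

1. *$e(a)=e(s+1-a)$.*
2. *$\gamma$ is even and subadditive, and $\gamma(0)=0$.*
3. *$\gamma(a-b)\le e(a)+e(b)$ and $e(a)\le e(b)+\gamma(a-b)$.*
4. *For every interval $I$ of $m$ integers, $C_m\le\sum_{a\in I}e(a)$ and $C_m\le\sum_{t\in I}\gamma(t)$.*

*Proof.* The first three properties follow from the definition, cyclicity and the triangle inequality. For the first bound in property 4, use $x_n$ as the output for the windows $n+I$ and $n+s+1-I$, and average the two resulting bounds. For the second, use $y_n$ as the output for $n+I$. ∎

Bounding a median cost by distances between paired samples is a standard device [6]. To obtain sharp constants, we need pairings that use the positions and their differences evenly. The next lemma supplies them. It is an elementary discrete instance of joint mixability [7].

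**Lemma 2.** *For nonempty finite intervals $A$ and $B$, there are random variables $a,b$ such that $a$, $b$ and $a-b$ are uniform on $A$, $B$ and $A-B$, respectively.*

*Proof.* By reflecting $B$, it suffices to prove the statement for sums. Choose a uniformly random monotone lattice path from the lower left corner of $A\times B$ to its upper right corner. Let $(a,b)$ be a uniformly random vertex of this path.

Every element of $A+B$ occurs exactly once along the path, so $a+b$ is uniform. The numbers of vertices in the columns form a uniformly random composition of $|A|+|B|-1$ into $|A|$ positive parts. These parts have equal expectations, so $a$ is uniform. The same argument applies to the rows. ∎

We apply the lemma to the halves of the window. Let
$$
h_1=\lfloor s/2\rfloor,\quad h_2=\lceil s/2\rceil,\quad H_i=[s-h_i+1,s],\quad E_i=\sum_{a\in H_i}e(a).
$$
Then $E_1\le E_2$. By symmetry, the sum of $e$ over $[1,h_1]$ is also $E_1$, so $E_1+E_2=E$.

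There are two regimes. When $m$ is at least about $2s$, we use a sample as the output for the window of length $m$.

**Lemma 3.** *If $s\ge2$ and $m\ge2s-1$, then*
$$
\frac{C_m}{\lfloor m^2/4\rfloor}\le\frac{C_s}{\lfloor s^2/4\rfloor}.
$$

*Proof.* Apply Lemma 2 to $A=H_2$ and $B=[1,h_1]$, for which $A-B=[1,s-1]$. Taking expectations in $\gamma(a-b)\le e(a)+e(b)$ gives
$$
\frac{\Gamma_{s-1}}{s-1}\le\frac{E_1}{h_1}+\frac{E_2}{h_2}
\le\frac E2\Big(\frac1{h_1}+\frac1{h_2}\Big)=\frac{s\kappa}2,
\qquad \kappa=\frac{E}{\lfloor s^2/4\rfloor}.
$$
The second inequality uses $E_1\le E_2$ and $h_1\le h_2$.

Next we use an averaging argument familiar from moduli of continuity [8]. Summing $\gamma(j+1)\le\gamma(t)+\gamma(j+1-t)$ over $1\le t\le j$ gives $j\gamma(j+1)\le2\Gamma_j$. Hence $\Gamma_j/(j(j+1))$ is nonincreasing, and
$$
\Gamma_j\le\kappa\,\frac{j(j+1)}2\qquad\text{for }j\ge s-1.
$$

Take $I=[-\lfloor(m-1)/2\rfloor,\lceil(m-1)/2\rceil]$. Both endpoints have absolute value at least $s-1$. Therefore
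$$
C_m\le\sum_{t\in I}\gamma(t)\le\kappa\sum_{t\in I}|t|=\kappa\lfloor m^2/4\rfloor.
$$
Taking the infimum over the output sequences proves the lemma. ∎

When $m$ is closer to $s$, we keep the output and extend its window on both sides.

**Lemma 4.** *If $2\le s\le m\le2s-2$, then*
$$
C_m\le\frac{3m-2s}{s}\,C_s.
$$

*Proof.* For $1\le J\le h_1$, let $\bar e$ be the mean of $e$ over $T=[s+1,s+J]$. We first show that
$$
\bar e\le 3E/s.\tag{2}
$$
Fix $i\in\{1,2\}$ and write $h=h_i$. Set
$$
Q_i=\frac{h-J}{h-1}\,\Gamma_{h-1}\ \text{ if }J<h,\qquad Q_i=0\ \text{ if }J=h.
$$

*Step 1: comparing $T$ with $H_i$.* The first $J$ points of $H_i$ form the interval $H'=T-h$. Proposition 3 gives
$$
J\bar e\le\sum_{a\in H'}e(a)+J\gamma(h).
$$
If $J<h$, the remaining interval $H''=H_i\setminus H'$ satisfies $T-H''=[1,h-1]$. Apply Lemma 2 to $T$ and $H''$, and take expectations in $e(a)\le e(b)+\gamma(a-b)$. This gives
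$$
(h-J)\bar e\le\sum_{a\in H''}e(a)+Q_i.
$$
Thus, whether $J<h$ or $J=h$,
$$
h_i\bar e\le E_i+J\gamma(h_i)+Q_i.\tag{3}
$$

*Step 2: bounding the increments.* For $a\in H_i$, let $a^*=2s-h+1-a$ be its mirror image in $H_i$. Put $g(a)=(e(a)+e(a^*))/2$. The mean of $g$ over $H_i$ is $E_i/h$. Since $e(a^*)=e(a-(s-h))$ and $a^*-b^*=b-a$, Proposition 3 gives
$$
\gamma(s-h)\le2g(a),\qquad \gamma(a-b)\le g(a)+g(b).\tag{4}
$$
Summing the first inequality over $H_i$ yields
$$
h\gamma(s-h)\le2E_i.\tag{5}
$$

Now apply Lemma 2 with $A=B=H_i$. Use the first inequality of (4) when $a=b$, and the second when $a\ne b$. We obtain
$$
2\Gamma_{h-1}+\gamma(s-h)\le(2h-1)\frac{2E_i}{h}.
$$
Adding $\gamma(s-h)\le2E_i/h$ and halving gives
$$
\Gamma_{h-1}+\gamma(s-h)\le2E_i.\tag{6}
$$

If $J<h$, combine (5) and (6) with weights $(J-1)/(h-1)$ and $(h-J)/(h-1)$. If $J=h$, use (5) alone. In both cases,
$$
J\gamma(s-h_i)+Q_i\le2E_i.\tag{7}
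$$

*Step 3: adding the halves.* We have $s-h_1=h_2$ and $s-h_2=h_1$. Summing (3) and (7) over $i$ therefore gives $s\bar e\le3E$, which is (2).

Finally, extend $[1,s]$ by $\lfloor(m-s)/2\rfloor$ points on the left and $\lceil(m-s)/2\rceil$ points on the right. Neither number exceeds $h_1$. By (2), the symmetry of $e$ and Proposition 3,
$$
C_m\le E+3(m-s)E/s.
$$
Taking the infimum over the output sequences proves the lemma. ∎

**Definition 4.** For $m\ge2$ and $0\le s<m$, let
$$
\psi_m(s)=
\begin{cases}
\lfloor s^2/4\rfloor\big/\lfloor m^2/4\rfloor,&2s\le m+1,\\[2pt]
s/(3m-2s),&2s\ge m+2.
\end{cases}
$$

**Theorem 1.** *Let $m\ge2$ and $L=qm+s$, where $q\ge0$ and $0\le s<m$. For every metric loss and every signal,*
$$
C_L\ge\big(q+\psi_m(s)\big)\,C_m.
$$

*Proof.* Lemma 1 gives $C_L\ge qC_m+C_s$. The bound $C_s\ge\psi_m(s)C_m$ is trivial for $s\le1$, and follows from Lemmas 3 and 4 otherwise. ∎

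## V. Designing the Worst Signals

We now show that both regimes are exact. The second construction uses the distances 1 and 3 in the manner of lower bounds for facility location [9].

**Theorem 2.** *For every pair $m,L$ in Theorem 1, equality holds for a signal with $C_m>0$ in a finite metric space.*

*Proof.* Suppose that $2s\le m+1$. Take $\mathbb Z_m$ with its cyclic distance and let $y_n=n\bmod m$. Every output costs $\lfloor m^2/4\rfloor$ on a full period, so $C_m=\lfloor m^2/4\rfloor$. A window of length $L$ consists of $q$ periods and $s$ further samples. Choosing a middle one of these samples, or any output if $s=0$, gives $C_L\le qC_m+\lfloor s^2/4\rfloor$.

Suppose that $2s\ge m+2$. Take $2m$ points $\alpha_i,\beta_i$, indexed by $i\in\mathbb Z_m$. Distinct points with the same letter are at distance 2, and
$$
d(\alpha_i,\beta_j)=
\begin{cases}
1,&i-j\in\{1,\dots,s\}\pmod m,\\
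3,&\text{otherwise}.
\end{cases}
$$
This is a metric. A violation of the triangle inequality would require sides $1,1,3$, but two steps of length 1 join points with the same letter.

Let $y_n=\alpha_n$. On a full period, each $\beta_j$ costs $3m-2s$, while each $\alpha_j$ costs $2(m-1)\ge3m-2s$. Hence $C_m=3m-2s$. Using $\beta_n$ for the window $n+[1,L]$ gives $C_L\le qC_m+s$.

In both cases, Theorem 1 supplies the reverse inequality. ∎

From here on, $m=2M+1\ge3$ is odd again.

**Corollary 1.** *For the class of metric losses,*
$$
\rho_m=\max_{\substack{q\ge1,\ 0\le s<m\\ qm+s\ \mathrm{odd}}}\frac{q+s/m}{q+\psi_m(s)}\;<\;\frac{1+\sqrt2}{2}.
$$
*In particular, $\rho_3=7/6$ and $\rho_5=6/5$.*

*Proof.* The formula follows from Proposition 1 and Theorems 1 and 2. The maximum exists because the terms tend to 1 as $q\to\infty$ and the term with $q=1$, $s=0$ equals 1.

It remains to bound each term with $s>0$. Put $\sigma=s/m$.

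If $q=1$, then $s$ is even. For $2s\le m+1$, we have $\psi_m(s)=s^2/(m^2-1)>\sigma^2$. The term is therefore smaller than
$$
\frac{1+\sigma}{1+\sigma^2}\le\frac{1+\sqrt2}2,\tag{8}
$$
where the maximum over real $\sigma$ is attained at $\sqrt2-1$. For $2s\ge m+2$, put $v=3-\sigma$. The term equals
$$
\frac{(1+\sigma)(3-2\sigma)}{3-\sigma}=11-2v-\frac{12}{v}\le11-4\sqrt6<\frac{1+\sqrt2}2.
$$

If $q\ge2$, it suffices to show that $\sigma-\psi_m(s)<2/5$, since the term is then below $6/5$. In the first regime,
$$
\sigma-\psi_m(s)\le\sigma-\sigma^2+m^{-2}\le\tfrac14+\tfrac19<\tfrac25.
$$
In the second regime, with $v=3-2\sigma$,
$$
\sigma-\psi_m(s)=2-\frac v2-\frac3{2v}\le2-\sqrt3<\tfrac25.
$$

The values for $m=3$ and $m=5$ follow by substitution. Both are attained at $L=7$. ∎

The special spaces of Theorem 2 are needed only for exactness at finite lengths. In the limit, a square wave on any two points is extremal.

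**Theorem 3.** *For the loss of any fixed metric space with at least two points,*
$$
\lim_{m\to\infty}\rho_m=\frac{1+\sqrt2}2.
$$
*In particular, this holds for the ordinary median filter.*

*Proof.* The upper bound is Corollary 1. For the lower bound, take two points and rescale their distance to 1. Let the signal alternate between them in runs of length $M$.

By the triangle inequality, a window containing $i$ copies of one point and $j$ copies of the other costs exactly $\min(i,j)$. Hence $C_m=M$.

Let $L=2M+r$, with $r$ odd and $1\le r\le M$. A full period contains $M$ copies of each point, so $C_L=M+C_r$. A window of length $r$ contains at most one jump. There is one jump per $M$ samples, and each contributes $\sum_{i=1}^{r-1}\min(i,r-i)=\lfloor r^2/4\rfloor$. Thus $C_r=\lfloor r^2/4\rfloor/M$, and
$$
\frac{G(\boldsymbol u_m)}{G(\boldsymbol u_L)}
=\frac{2M+r}{2M+1}\cdot\frac1{1+\lfloor r^2/4\rfloor/M^2}.
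$$
Let $r/(2M)\to\sqrt2-1$, which is admissible since $\sqrt2-1<1/2$. The ratio tends to the maximum in (8). ∎

## VI. Extension to Unimodal Losses

Many losses on the real line violate the triangle inequality. We now use the order of the line in its place.

**Definition 5.** A nonnegative loss with real outputs is *unimodal* if every sublevel set $\{x:f(y,x)\le c\}$ is a real interval, possibly empty.

This class contains all nonnegative losses that are convex in $x$, as well as redescending losses such as the biweight.

The remainder cost $C_s$ can now vanish while $C_m$ is positive, so we compare the two windows directly. We build outputs for the short window from order statistics of the outputs for the long window. The analysis proceeds one threshold at a time, as in the threshold decomposition of median filters [10].

**Lemma 5.** *Let $L=m+s$, where $s$ is even and $M<s<m$. For every unimodal loss,*
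$$
C_m\le\frac{m+M}{L}\,C_L.
$$

*Proof.* Put $K=(L-1)/2=M+s/2$, and let $\{x_n\}$ be any cyclic output sequence. Define a random output $X_n$ as follows.

- With probability $m/(2L)$ each, take $x_{n-s/2}$ or $x_{n+s/2}$.
- With probability $s/L$, draw a real number $U$ uniformly between $m/2$ and $L-m/2$. Take the $\lceil U\rceil$-th smallest of $x_{n-K},\dots,x_{n+K}$.

Let $R$ be any open or closed half-line. Set
$$
b_n=\mathbf 1\{x_n\in R\},\qquad F_n=\sum_{|k|\le K}b_{n+k},\qquad \theta(z)=\min\{(z-m/2)_+,\,s\}.
$$
The chosen order statistic lies in a lower half-line $R$ exactly when $U\le F_n$. It lies in an upper half-line $R$ exactly when $U>L-F_n$. Either event has probability $\theta(F_n)/s$. Therefore
$$
L\Pr(X_n\in R)=\theta(F_n)+\frac m2\,(b_{n-s/2}+b_{n+s/2}).
$$

Fix a position $p$ and write $F=F_p$. We claim that
$$
S:=L\sum_{|k|\le M}\Pr(X_{p+k}\in R)\le(m+M)F.\tag{9}
$$
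The two intervals $p\pm s/2+[-M,M]$ have union $p+[-K,K]$ and share $m-s$ points. Also, $F_{p+k}\le F+|k|$. Hence
$$
S\le\sum_{|k|\le M}\theta(F+|k|)+\frac m2\big(F+\min\{F,m-s\}\big).\tag{10}
$$

Suppose that $F\le M$. The sum in (10) is at most $2\sum_{i=1}^F(i-\frac12)=F^2\le MF$, and the other term is at most $mF$. This proves (9) in this case.

Suppose that $F>M$. Without the cap $s$ in $\theta$, the sum in (10) would equal $mF+M(M+1)-m^2/2$. From the two terms $k=\pm M$ alone, the cap removes $2(F-s-\frac12)_+$. This is at least $(F-s)_+$, because $F-s$ is an integer. Thus
$$
\begin{aligned}
S&\le\frac{3m}2F+M(M+1)-\frac{ms}2-(F-s)_+\\
&=(m+M)F-M(s-M-1)+\frac{F-s}2-(F-s)_+\\
&\le(m+M)F,
\end{aligned}
$$
since $s\ge M+1$. This completes the proof of (9).

For each $c\ge0$, the set $\{x:f(y_p,x)>c\}$ is a disjoint union of at most two half-lines. Apply (9) to them and integrate over $c$. We obtain
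$$
\sum_{|k|\le M}\mathbb E f(y_p,X_{p+k})\le\frac{m+M}{L}\sum_{|k|\le K}f(y_p,x_{p+k}).
$$
After averaging over $p$ and reindexing, the left side is the expected cost of the outputs $X_n$ on windows of length $m$. It is therefore at least $C_m$. The infimum of the averaged right side over $\{x_n\}$ is $(m+M)C_L/L$. ∎

**Theorem 4.** *For the class of unimodal losses,*
$$
\rho_m=\frac32-\frac1{2m}.
$$
*For every odd $m\ge3$, this value is attained by the single convex loss $f(y,x)=(|y-x|-1)_+$.*

*Proof.* The stated value equals $1+M/m$. For $m\le L\le m+M$ and for $L\ge2m$, the upper bound follows from (1). Lemma 5 covers the remaining odd lengths.

For equality, consider signals that vanish except for spikes with values alternating between $2$ and $-2$. A window with $i$ positive and $j$ negative spikes has cost $2\min(i,j)$. Indeed, its loss is $i(1-x)+j(1+x)$ for $|x|\le1$, and at least $2\min(i,j)$ elsewhere.

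If $M$ is even, take $L=m+M$ and let the gaps between spikes repeat the pattern $M,M+1$. Every window of length $m$ contains two spikes. Every window of length $L$ contains two or three. Hence $C_m=C_L=2$.

If $M$ is odd, take $L=m+M+1$ and let the gaps repeat the pattern $M,M+1,M+1$. Every window of length $L$ contains three spikes, so $C_L=2$. No window of length $m$ contains three spikes. A consecutive pair with gap $t$ lies in $m-t$ windows of length $m$. Hence $C_m=2(3m-L)/L=2(m+M)/L$.

In both cases $L$ is odd, and $G(\boldsymbol u_m)/G(\boldsymbol u_L)=1+M/m$. ∎

## VII. Discussions and Conclusion

For squared loss, the gain from optimization is much smaller. It is governed by the familiar first sidelobe of the rectangle window [11].

**Remark 1.** *For squared loss, $\rho_m\le16/15$ and $\rho_m\to1/(1-\mu^2)=1.0495\ldots$, where $\mu=\max_{z\ge\pi}|\sin z|/z=0.2172\ldots$.*

*Proof.* Let $D_L(t)=\sin(Lt)/(L\sin t)$. Diagonalizing the quadratic form of [1] with the normalized discrete Fourier transform gives
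$$
G(\boldsymbol u_L)=\sum_{j=1}^{N-1}|\hat y_j|^2\big(1-D_L(\pi j/N)^2\big).
$$
It suffices to consider $0<t\le\pi/2$ and odd $L>m$, so that $L\ge5$. For $t\le\pi/L$, we have $0\le D_L(t)\le D_m(t)$. Hence $G(\boldsymbol u_m)\le G(\boldsymbol u_L)/(1-\mu_L^2)$, where $\mu_L$ is the maximum of $|D_L|$ between $\pi/L$ and $\pi/2$.

For $0<z\le2\pi$, the quantity $L\sin(z/L)$ increases with $L$ and converges uniformly to $z$. Splitting the range of $t$ at $2\pi/L$ therefore gives
$$
\mu_L\le\max\Big\{\max_{\pi/5\le t\le2\pi/5}|D_5(t)|,\ \frac1{5\sin(2\pi/5)}\Big\}=\frac14.
$$
Here we used $D_5(t)=(4c^2+2c-1)/5\ge-1/4$ with $c=\cos2t$, and that $D_5\le0$ on the stated range. The same split gives $\limsup_L\mu_L\le\max\{\mu,1/(2\pi)\}=\mu$.

For the lower bound, take $y_n=\cos(2\pi n/m)$, for which $D_m(\pi/m)=0$. Let $\pi L/m$ tend to the point where $\mu$ is attained. ∎

Theorem 4 also gives an inequality for moving averages themselves. Take $f(y,x)=|y|-y\max\{-1,\min\{x,1\}\}$, which is nonnegative and monotone in $x$. Then $NG(\boldsymbol u_L)=\|\boldsymbol y\|_1-\|\boldsymbol u_L*\boldsymbol y\|_1$. Thus, for all odd $L\ge m$,
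$$
\|\boldsymbol u_L*\boldsymbol y\|_1\le\tfrac23\|\boldsymbol u_m*\boldsymbol y\|_1+\tfrac13\|\boldsymbol y\|_1.
$$
The spike signals above show that $2/3$ is the largest weight for which such a convex combination is valid for all lengths.

Our results concern the fitting objective of [1], and say nothing about the error in estimating an underlying clean signal. For an individual metric, such as the absolute loss, we have determined the limit of $\rho_m$ but not its value at each finite $m$.

To summarize, the search over tapered windows can gain only a small factor over the shortest rectangle. The exact factor is $3/2-1/(2m)$ for unimodal losses and is given by Corollary 1 for metric losses. In every metric space with at least two points, the best constant valid for all flat-top lengths is $(1+\sqrt2)/2$.

## References

[1] K. Gokcesu and H. Gokcesu, "Smoothing with the best rectangle window is optimal for all tapered rectangle windows," arXiv:2203.02997, 2022.

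[2] K. Gokcesu and H. Gokcesu, "An auto-regressive formulation for smoothing and moving mean with exponentially tapered windows," arXiv:2206.14749, 2022.

[3] K. Gokcesu and H. Gokcesu, "Formulation of weighted average smoothing as a projection of the origin onto a convex polytope," arXiv:2303.11958, 2023.

[4] N. Kravitz and S. Steinerberger, "The smoothest average: Dirichlet, Fejér and Chebyshev," arXiv:2007.13700, 2020.

[5] R. Killick, P. Fearnhead, and I. A. Eckley, "Optimal detection of changepoints with a linear computational cost," *Journal of the American Statistical Association*, vol. 107, 2012.

[6] S. P. Fekete and H. Meijer, "On minimum stars and maximum matchings," *Discrete & Computational Geometry*, vol. 23, 2000.

[7] B. Wang and R. Wang, "Joint mixability," *Mathematics of Operations Research*, vol. 41, 2016.

[8] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

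[9] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms," *Journal of Algorithms*, vol. 31, 1999.

[10] J. P. Fitch, E. J. Coyle, and N. C. Gallagher, "Median filtering by threshold decomposition," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 32, 1984.

[11] F. J. Harris, "On the use of windows for harmonic analysis with the discrete Fourier transform," *Proceedings of the IEEE*, vol. 66, 1978.
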